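# Convergence and Chaos in Newton-like Neural Network Dynamics for Binary Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines for which numbers of agents the centralized Newton-like Neural Network (NNN-c) of Anderson and Martínez always converges. These dynamics weight a symmetric Hopfield network by a positive definite modification of the inverse Hessian of its energy. We prove that with one or two agents every trajectory converges to a critical point. With three or more agents the network can be chaotic. For every temperature, time constant, truncation level and penalty weight, we construct an open set of allocation problems with a trapping region that contains no critical point. The region contains an exponentially stable periodic orbit and an invariant set of positive topological entropy. The examples obey the recommended design rule for the costs, and they disprove the convergence theorem originally stated for NNN-c. Linearization cannot detect the failure, since every equilibrium has real spectrum. Finally, we show that deleting one factor from the dynamics restores convergence for any number of agents.

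## 1 Introduction

Dispatching a population of on/off devices to meet a power target is a binary quadratic program. A classical way to treat such programs is to relax the decisions to the unit hypercube and let a Hopfield network descend an energy function [9, 10]. The method rests on the fact that a network with symmetric weights cannot oscillate. It is natural to ask whether this remains true when the network is given second-order information.

Saddle-free Newton methods [5, 13] replace the eigenvalues of the Hessian by their absolute values before inverting it, which yields a descent direction for nonconvex costs. Anderson and Martínez [2] applied the Positive-definite Truncated inverse (PT-inverse) of [13] to the Hopfield vector field. They obtained a centralized algorithm, NNN-c, and a distributed one, NNN-d, and they state that every trajectory of NNN-c converges to a critical point [2, Theorem 4]. However, their proof treats the quadratic form of a product of two positive definite matrices as positive. This step is valid for NNN-d, where both matrices are diagonal, but not for NNN-c. The gap alone does not decide whether NNN-c converges, since another Lyapunov function could exist. We know of no work that addresses the question.

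The nonconvergent examples that we know in neighboring settings have other causes. Hopfield networks can have heteroclinic cycles when the weights are not symmetric [4], and they can be chaotic in discrete time [14]. The closest result is that of Bolte and Pauwels [3], who build a $C^k$ convex function whose Newton flow has a bounded nonconvergent trajectory. That trajectory still approaches the set of minimizers. In our setting time is continuous, the energy is analytic, the weight matrix is symmetric and diagonal plus rank one, and the gradient will stay bounded away from zero.

We make three contributions. First, we prove that NNN-c converges for at most two agents. The proof combines a winding number with the invariant-quadrant argument familiar from cooperative systems [8]. Second, and mainly, we prove that for any larger number of agents NNN-c can have a stable oscillation and a horseshoe, robustly in the problem data. To do so we find a bursting oscillator inside the three-agent network. The appearance of horseshoes in bursting goes back to Terman [16], and we use standard results on relaxation oscillations [7, 11, 12, 15] and covering relations [17]. Third, we show that the continuous-time form of the method of [13] stays in the hypercube and converges, so it can replace NNN-c. No proof relies on numerical computation.

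## 2 Preliminaries

We write $e_i$ for the canonical basis vectors, $I$ for the identity matrix, and $|A|=(A^2)^{1/2}$ for symmetric $A$.

**Definition 1 ([13])** ***(PT-inverse).*** Let $m>0$ and $A=Q^\top\operatorname{diag}(\mu_i)Q$ with $Q$ orthogonal. The PT-inverse of $A$ is
$$(|A|_m)^{-1}=Q^\top\operatorname{diag}\big(1/\max\{|\mu_i|,m\}\big)Q .$$

The PT-inverse is a Lipschitz function of $A$. Where all $|\mu_i|>m$, it equals $|A|^{-1}$ and is analytic.

Next, consider a smooth slow-fast system
$$\varepsilon\dot Y=\varphi(Y,\zeta,\varepsilon),\qquad \dot\zeta=\chi(Y,\zeta,\varepsilon),$$
with $Y\in\mathbb R$ and $\zeta\in\mathbb R$ or $\mathbb R^2$. The following notions refer to $\varepsilon=0$.

- A *fast segment* is an orbit of $Y'=\varphi$ with $\zeta$ frozen.
- A *slow segment* is an orbit of $\dot\zeta=\chi$ on the attracting manifold $\{\varphi=0,\ \varphi_Y<0\}$.
- A *jump point* is a point where $\varphi=\varphi_Y=0$, $\varphi_{YY}\ne0$ and $\varphi_\zeta\,\chi\neq0$.

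We quote the following result. See [12] for the classical theory, [11] for one slow variable, and [15, 7] for two.

**Proposition 2** ***(Passage Through a Jump Point).*** Suppose that from each point of a compact set there issues a path with three parts: a fast segment converging to the attracting manifold, a slow segment ending at a jump point, and a fast segment that leaves this point and crosses $\{Y=Y_1\}$ with $\varphi\neq0$. Then, as $\varepsilon\to0^+$, the trajectories converge uniformly to these paths, and the transition map to $\{Y=Y_1\}$ converges in $C^1$ to the map that the paths define.

We will carry the following structure through several limits.

**Definition 3** ***(Chaotic Trap).*** A smooth flow in dimension $n$ has a *chaotic trap* if it has a transversal cross-section $N\cong K\times B$, with $K$ a compact interval and $B\subset\mathbb R^{n-2}$ a compact box, such that:

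1. The first return map $\Pi=(\Pi_1,\Pi_2)$ is defined on $N$ and maps $N$ into its relative interior.
2. There are disjoint compact intervals $J_0,J_1\subset K$ such that, for $(i,j)=(0,0),(0,1),(1,0)$, we have $\Pi_1<\min J_j$ on one component of $\partial J_i\times B$ and $\Pi_1>\max J_j$ on the other.
3. $\Pi$ has a periodic point whose multipliers lie in the open unit disc.

The trap itself is the union $\mathcal T$ of the orbit arcs from $w$ to $\Pi(w)$, for $w\in N$.

**Lemma 4** ***(Properties of Chaotic Traps).*** A chaotic trap is compact and forward invariant, has nonempty interior, and contains no equilibrium. It contains an exponentially stable periodic orbit, infinitely many other periodic orbits, and a compact invariant set of positive topological entropy. Having a chaotic trap is preserved by $C^1$-small changes of the vector field near $\mathcal T$. It is also preserved by taking the product with a scalar equation that has a hyperbolic sink.

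All proofs are collected in the Appendix.

## 3 Problem Statement and Basic Properties

Up to an additive constant, the allocation problem of [2] is
$$\min_{x\in\{0,1\}^n} f(x)=\sum_i\frac{a_i}{2}(x_i-b_i)^2+\frac\gamma2\,(p^\top x-P_{\rm r})^2,\qquad\gamma>0 .$$
Given a temperature $T>0$ and a time constant $\tau>0$, set $\theta=T/\tau$. The energy is
$$E(x)=f(x)+\theta\sum_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big).$$
On $(0,1)^n$ we write $g=\nabla E$ and
$$D=\frac1T\operatorname{diag}\big(x_i(1-x_i)\big),\qquad H=\nabla^2E=-W+(\tau D)^{-1},\qquad M=(|H|_m)^{-1},$$
where $W=-\operatorname{diag}(a)-\gamma pp^\top$. The NNN-c dynamics are
$$\dot x=-M(x)D(x)g(x).\tag{1}$$
Their equilibria in $(0,1)^n$ are the critical points of $E$. The following rule is prescribed in [2] to push trajectories toward the vertices. Our examples satisfy it, and our convergence results do not need it.

**Assumption 1** ***(Concave Design).*** For all $i$, $a_i<-\gamma\|p\|^2-4T/\tau$.

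We ask whether every solution of (1) converges. Along (1) we have $\dot E=-g^\top MDg$, which need not be negative when $M$ and $D$ do not commute. It is more useful to follow the gradient, which obeys
$$\dot g=-SDg,\qquad S=HM=s(H),\qquad s(\mu)=\frac{\mu}{\max\{|\mu|,m\}} .\tag{2}$$
The function $s$ is nondecreasing and equals $1$ on $[m,\infty)$. This gives a stronger form of the forward invariance in [2, Lemma 3].

**Lemma 5** ***(Confinement).*** Every solution of (1) exists for all $t\ge0$ and remains in a compact subset of $(0,1)^n$.

To first order at an equilibrium, NNN-c behaves like a gradient flow.

**Lemma 6** ***(Real Spectrum).*** At a critical point of $E$, the Jacobian of (1) is diagonalizable over $\mathbb R$. It has the same numbers of positive, zero and negative eigenvalues as $-H$.

Thus nondegenerate minimizers are stable, strict saddles are unstable, and no oscillation can arise from a Hopf bifurcation.

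## 4 Networks with at Most Two Agents

With two agents, the off-diagonal entry of $S$ never changes sign. By (2), the gradient then cannot wind around the origin, whereas recurrence in the plane would force it to.

**Theorem 7** ***(Convergence of NNN-c for $n\le2$).*** Let $n\le2$. For all problem data, all $m,T,\tau>0$ and all $x(0)\in(0,1)^n$, the solution of (1) converges to a critical point of $E$.

## 5 Networks with Three or More Agents

We build the examples in three stages: a polynomial oscillator, a simplified network that approximates the oscillator, and an instance of (1) that approximates the simplified network.

The oscillator has parameters $\rho,c,\delta>0$ and is defined for $Y>0$ by
$$\begin{aligned}\dot Y&=Y^3V,\\ \delta\dot V&=c-P(Y)V-(Y-1)G,\\ \dot G&=-(Y-1)V-G,\end{aligned}\qquad\qquad P(Y)=\tfrac12\big(Y^2-4Y+2+\rho^2\big).\tag{3}$$
The damping $P$ is negative on an interval, so $Y$ fires spikes of van der Pol type when $\delta$ is small. Each spike lowers a slow variable by a nearly fixed amount. Once that variable falls below a threshold, the weak force $c$ slowly resets it and a new burst begins. The reset is strongly contracting, which gives a stable cycle. Near the threshold the return map stretches and folds, which gives a horseshoe.

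**Lemma 8** ***(Bursting Oscillator).*** There are $\rho,c,\delta>0$ for which (3) has a chaotic trap.

In the simplified network, agents 1 and 2 have quadratic energies and constant gains $d_1,d_2>0$. Agent 3 feels a constant force $\omega_3$, and its curvature equals its state. For a symmetric $\Lambda\in\mathbb R^{2\times2}$ and $\beta\in\mathbb R^2$, let
$$\mathcal H(z_3)=\begin{bmatrix}\Lambda&\beta\\ \beta^\top&z_3\end{bmatrix},\qquad \xi=\Lambda\begin{bmatrix}z_1\\z_2\end{bmatrix}+\beta z_3,\qquad \omega=(d_1\xi_1,\ d_2\xi_2,\ \omega_3)^\top .$$
On the set where $\mathcal H$ is nonsingular, consider
$$\dot z=-|\mathcal H(z_3)|^{-1}\omega(z).\tag{4}$$
When $\mathcal H$ has one negative eigenvalue, $\mathcal H|\mathcal H|^{-1}$ is a reflection whose mirror turns as $z_3$ varies. The coefficients of (3) arise as entries of this reflection.

**Lemma 9** ***(Simplified Network).*** There are $\Lambda,\beta,d_1,d_2,\omega_3$, with $\Lambda_{12},\beta_1,\beta_2,d_1,d_2>0$, for which (4) has a chaotic trap.

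To realize (4), we place agent 3 very near a face of the hypercube, where the curvature of the entropy varies quickly. This leads to our main result.

**Theorem 10** ***(Oscillation and Chaos in NNN-c).*** Let $n\ge3$, $m,T,\tau,\gamma>0$ and $P_{\rm r}\in\mathbb R$ be arbitrary. There are $a,b\in\mathbb R^n$ and $p\in(0,\infty)^n$ satisfying Assumption 1, and a compact set $\mathcal T\subset(0,1)^n$ with nonempty interior, such that:

1. $\mathcal T$ is forward invariant under (1) and contains no critical point of $E$. Hence no trajectory that enters $\mathcal T$ converges.
2. $\mathcal T$ contains an exponentially stable periodic orbit.
3. $\mathcal T$ contains infinitely many periodic orbits and a compact invariant set of positive topological entropy.
4. On $\mathcal T$, all eigenvalues of $H$ exceed $m$ in modulus.

Such a set also exists for all $(a,b,p,P_{\rm r},\gamma,T,\tau)$ in a neighborhood of these values.

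By item 4 the truncation is inactive on $\mathcal T$, so lowering $m$ does not help. Neither does the randomization in [2, Assumptions 2 and 3], as one sees by conditioning on $(T,\tau)$.

**Corollary 11** ***(Failure with Positive Probability).*** Let $x(0)$, $T$ and $\tau$ be independent, each with a law that gives positive mass to every nonempty open subset of its range. For the problems of Theorem 10, NNN-c fails to converge with positive probability.

**Remark 12** ***(Scope of the Examples).*** The construction takes several limits in succession, so the problems are badly conditioned and $\mathcal T$ is small. We do not claim that trajectories starting near the center of the hypercube reach $\mathcal T$, or that the chaotic set is itself an attractor. The results concern NNN-c with fixed $T$ and $\tau$.

## 6 A Convergent Variant

In a Hopfield network, the factor $D$ keeps the state inside the hypercube. In a Newton-like network it is not needed, because $H$ already blows up at the faces. Deleting it leaves the flow associated with the method of [13],
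$$\dot x=-M(x)g(x),\tag{5}$$
which has the same equilibria in $(0,1)^n$ as (1).

**Proposition 13** ***(Convergence Without the Gain Factor).*** For every $n$, all data and every $x(0)\in(0,1)^n$, the solution of (5) remains in a compact subset of $(0,1)^n$ and converges to a critical point of $E$. The energy is nonincreasing along it.

## 7 Conclusion

NNN-c converges on all problems with $n$ agents if and only if $n\le2$. From three agents on, the interaction of the PT-inverse with the neural gains can sustain stable oscillations and chaos, although each factor alone gives a descent method. Removing the gains restores convergence. It remains open whether the failure can occur from the center of the hypercube, and whether it survives annealing.

## Appendix

### Proofs of the Results

**Proof of Lemma 4.** Each return arc meets the compact section $N$ only at its ends, and it arrives transversally at an interior point. By the implicit function theorem and compactness, the return time and $\Pi$ are smooth, and they vary continuously in $C^1$ with the vector field. The conditions of Definition 3 are open, so they persist. For a product with a sink, multiply $B$ by a small interval around the sink. The set $\mathcal T$ is compact and forward invariant, contains a flow box, and consists of nonstationary orbit arcs. Condition 3 gives the stable periodic orbit.

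The rest is the covering argument of [17]. Let $(i_j)_{j\in\mathbb Z/k}$ be a cyclic word in $\{0,1\}$ with no two consecutive ones. For $w_j=(Z_j,U_j)\in J_{i_j}\times B$, consider the equations
$$\Pi_1(w_j)-Z_{j+1}=0,\qquad U_j-\Pi_2(w_{j-1})=0 .$$
By condition 2, the first expression has opposite signs on the two faces $Z_j\in\partial J_{i_j}$. By condition 1, each component of the second has opposite signs on the corresponding pair of faces for $U_j$. The Poincaré–Miranda theorem gives a solution, which is a periodic orbit with itinerary $(i_j)$.

Let $\Sigma$ be the set of points with a full $\Pi$-orbit in $(J_0\cup J_1)\times B$ whose itinerary has no two consecutive ones. This set is compact, and the injective map $\Pi$ is a homeomorphism of it. The itinerary map is continuous and its image contains all periodic words, so it maps onto the golden mean shift. Hence $\Pi|_\Sigma$ has entropy at least $\log\frac{1+\sqrt5}2$. The flow through $\Sigma$ is a suspension of $\Pi|_\Sigma$ with bounded return time. It has positive entropy by Abramov's formula and the variational principle. ∎

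**Proof of Lemma 5.** Let $R=I-S$. The function $1-s$ takes values in $[0,2]$ and vanishes on $[m,\infty)$, and $H\succeq-\|W\|I$. Therefore $\|R\|\le2$ and $\|RH\|\le2\max\{m,\|W\|\}$. Since $e_i=\tau D_{ii}(H+W)e_i$, there is a constant $C_1$ with
$$\|Re_i\|\le C_1D_{ii}\quad\text{on }(0,1)^n.\tag{6}$$
The difference $g_i-\theta\log\frac{x_i}{1-x_i}$ is bounded on $(0,1)^n$, so $\|Dg\|\le C_2$ for some constant $C_2$. By (2),
$$\dot g_i=-D_{ii}g_i+(Re_i)^\top Dg .$$
Thus $|g_i|$ decreases whenever it exceeds $C_1C_2$. It follows that $g$ stays bounded, which keeps $x$ away from the faces. ∎

**Proof of Lemma 6.** Since $MD$ is continuous and $g$ vanishes at the point, the vector field is differentiable there with Jacobian $-MDH$. This matrix is similar to $-DHM=-DS$, and hence to the symmetric matrix $-D^{1/2}SD^{1/2}$. The last matrix is congruent to $-S$, which has the inertia of $-H$. ∎

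**Proof of Theorem 7.** If $n=1$, or if the constant $H_{12}=\gamma p_1p_2$ vanishes, then (1) consists of uncoupled scalar equations. Their solutions are monotone and converge by Lemma 5. So let $n=2$ and $H_{12}\ne0$.

*Critical points are isolated.* The equation $g_1=0$ reads $x_2=\psi(x_1)$, where $\psi$ is analytic on $(0,1)$ and $|\psi|\to\infty$ at both ends. On each component of $\{0<\psi<1\}$, the function $g_2(x_1,\psi(x_1))$ is analytic. It is also unbounded, because $\psi$ tends to $0$ or $1$ at the ends of the component. Its zeros are therefore isolated.

*The gradient settles in a quadrant.* Interpolating $s$ at the two eigenvalues of $H$ gives $S=k_0I+k_1H$ with $k_1\ge0$, so $S_{12}=k_1H_{12}$. Replace $g_2$ by $-g_2$ if $H_{12}>0$. Along the trajectory, (2) then becomes a time-varying linear system with nonnegative off-diagonal entries. Its closed positive and negative quadrants are forward invariant. A solution that enters neither stays in one of the other two quadrants, by continuity. In all cases $g(x(t))$ lies in one closed quadrant for all large $t$.

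*Limit points are critical.* Suppose that $x^\circ$ is a limit point of the trajectory with $g(x^\circ)\ne0$. There is $e\in\{\pm1\}^2$ such that $e^\top g>0$ at $x^\circ$ and at $x(t)$ for all large $t$. Take a short segment through $x^\circ$, transversal to the vector field, on which $e^\top g>0$. The trajectory meets it at arbitrarily late times. The arc between two consecutive late meetings, closed up along the segment if necessary, is a Jordan curve $\Gamma$.

Since $e^\top g>0$ on $\Gamma$, the winding number of $g$ along $\Gamma$ is zero. The homotopy
$$\big((1-\lambda)I+\lambda M\big)\big((1-\lambda)I+\lambda D\big)g,\qquad\lambda\in[0,1],$$
never vanishes on $\Gamma$. So $MDg$, and with it $-MDg$, has winding number zero.

On the other hand, $-MDg$ is the tangent vector along the arc. Along the segment it points strictly to one side, so it turns there by the sum of the two exterior angles of $\Gamma$. By the theorem of turning tangents its winding number is $\pm1$, a contradiction.

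By Lemma 5 the limit set is nonempty and connected. It consists of isolated critical points, so it is a single point. ∎

**Proof of Lemma 8.** We choose $\rho\in(0,1)$, then $c$, then $\delta$.

*Step 1: slow-fast form.* Define
$$\Psi(Y)=\frac12\Big(\log Y+\frac4Y-\frac{2+\rho^2}{2Y^2}\Big),\qquad\Phi(Y)=\frac12\Big(1-\frac1Y\Big)^2,$$
so that $\Psi'=P/Y^3$ and $\Phi'=(Y-1)/Y^3$. In the variables $U=\delta V+\Psi(Y)$ and $Z=G+\Phi(Y)$, system (3) reads
$$\delta\dot Y=Y^3\big(U-\Psi(Y)\big),\qquad\dot U=c-(Y-1)G,\qquad\dot Z=-G,\tag{7}$$
with $G=Z-\Phi(Y)$.

The zeros $Y_\pm=2\pm\sqrt{2-\rho^2}$ of $P$ are simple and satisfy $\frac12<Y_-<1<Y_+$. The surface $U=\Psi(Y)$ has two attracting sheets, a left sheet $Y<Y_-$ and a right sheet $Y>Y_+$. A point of the fold $Y=Y_\pm$ is a jump point if $c-(Y_\pm-1)G\ne0$. We have $\Psi(0^+)=-\infty$ and $\Psi(\infty)=\infty$. Hence a jump from $Y_-$ lands at the point $\hat Y_+>Y_+$ with $\Psi(\hat Y_+)=\Psi(Y_-)$, and a jump from $Y_+$ lands at the point $\hat Y_-<Y_-$ with $\Psi(\hat Y_-)=\Psi(Y_+)$. Jumps preserve $Z$.

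On each sheet, let $\Xi$ be the primitive of $\Psi'/(Y-1)$ that vanishes at the fold of that sheet. It is positive on both sheets. Put $X=Z-\Xi(Y)$ and $\Theta=\Phi-\Xi$. Then $X=Z$ at the folds, and the slow flow is
$$\Psi'(Y)\dot Y=c+(1-Y)G,\qquad\dot X=\frac{c}{1-Y},\qquad G=X-\Theta(Y).\tag{8}$$
The identity $(Y-1)^2-P=\frac12(Y^2-\rho^2)$ gives
$$\Theta'(Y)=\frac{Y^2-\rho^2}{2(Y-1)Y^3}.\tag{9}$$
Thus $\Theta$ increases on the right sheet. For small $\rho$, on the left sheet it increases from $-\infty$ to a nondegenerate maximum at $Y=\rho$, and then decreases to $\Theta(Y_-)=\Phi(Y_-)<\frac12$. Set
$$A=\Theta(\rho),\qquad Z_0=\Theta(\hat Y_-),\qquad\Delta=\Xi(\hat Y_+)+\Xi(\hat Y_-)>0 .$$

*Step 2: choice of $\rho$.* The numbers $Y_\pm,\hat Y_\pm,Z_0,\Delta$ depend continuously on $\rho$, including at $\rho=0$. At $\rho=0$ we have
$$2\Psi(\tfrac25)-2\Psi(2)=2-\log5>0\quad\text{and}\quad\Psi(2)>\Psi(Y_+),$$
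so $\hat Y_-<\frac25$. Also $Y_-/(1-Y_-)=\sqrt2$, $\Phi(Y_-)=\frac14$ and $\Theta'=-1/(2Y(1-Y))$. Hence at $\rho=0$,
$$Z_0>\tfrac14+\tfrac12\log\big(\tfrac32\sqrt2\big)>\tfrac14+\tfrac12\log2>\tfrac12 .$$
By (9), $A\ge\int_{2\rho}^{1/2}\frac{3}{8Y}\,dY\to\infty$ as $\rho\to0^+$. We can therefore fix $\rho>0$ such that
$$\rho<\hat Y_-,\qquad Z_0>\tfrac12,\qquad\frac{A-Z_0}{\Delta}\in(2,\infty)\setminus\mathbb Z .\tag{10}$$
Let $K=[\frac12,A+1]$. For $\delta=0$, we follow the path that jumps from $Y_-$ with $Z\in K$ until it returns to $Y_-$. We denote the new value of $Z$ by $F_c(Z)$.

*Step 3: the right sheet.* At landing, $G\ge\frac12-\Phi(\hat Y_+)>0$. If $c=0$, then $X$ is constant, $Y$ decreases and $G$ increases, until $Y$ reaches $Y_+$ at a jump point. By (8),
$$\frac{dX}{dY}=\frac{c\,\Psi'(Y)}{(1-Y)\big(c+(1-Y)G\big)},\tag{11}$$
and this equation is regular near these paths. So for small $c$ the passage still ends at a jump point. The path then lands on the left sheet at $\hat Y_-$, where $X$ has the value
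$$X_0=Z-\Delta+O(c)\quad\text{in }C^1(K).$$

*Step 4: the left sheet.* Let $L_c(X_0)$ be the value of $X$ on arrival at $Y_-$. We establish three facts, each uniform on compact sets of $X_0$.

(a) *If $X_0\ge\frac12$, the path reaches $Y_-$ at a jump point, $L_c$ is smooth, and*
$$X_0\le L_c(X_0)\le\max\{X_0,A\}+O(\sqrt c).$$
Indeed, $X$ increases at a rate between $c$ and $c/(1-Y_-)$. The variable $Y$ stays bounded away from zero because $\Theta(0^+)=-\infty$. Once $X\ge A+\sqrt c$, we have $G\ge\sqrt c$, so $\dot Y$ is at least a constant times $\sqrt c$. The fold is then reached after a further increase of $X$ by $O(\sqrt c)$. Whenever the fold is reached, $G\ge\frac12-\Phi(Y_-)>0$ there. So the arrival point is a jump point, and the arrival is transversal in the system (12) below. This gives smoothness.

(b) *If $X_0>Z_0$, then $L_c(X_0)\to X_0$ in $C^1$ as $c\to0$.* Since $\rho<\hat Y_-$, the function $\Theta$ decreases on $[\hat Y_-,Y_-]$. Hence $G\ge X_0-Z_0>0$ throughout the passage, and (11) applies.

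(c) *If $X_0<Z_0$, then $L_c(X_0)\to A$ in $C^1$ as $c\to0$.* After a positive change of time on the left sheet, (8) becomes
$$c\,Y'=c+(1-Y)\big(X-\Theta(Y)\big),\qquad X'=\frac{\Psi'(Y)}{1-Y}.\tag{12}$$
This is a slow-fast system with small parameter $c$, and it extends smoothly to $0<Y<1$. Its fast segment from $(\hat Y_-,X_0)$ moves left and converges to the attracting branch $X=\Theta(Y)$, $Y<\rho$. Its slow segment climbs this branch to $(\rho,A)$, which is a jump point because $\Theta''(\rho)\neq0$ and $\Psi'(\rho)>0$. The next fast segment moves right and crosses $Y=Y_-$. Proposition 2 gives the claim. Since $A>\Phi(Y_-)$, the arrival at $Y_-$ is again a jump point of (7).

*Step 5: choice of $c$.* Use (a) for $X_0\ge\frac12(Z_0+\frac12)$ and (c) for smaller $X_0$. For small $c$, this shows that $F_c$ is smooth on $K$ and that $F_c(K)\subset\operatorname{int}K$. Put $Z_*=Z_0+\Delta$. By (b) and (c), on compact subsets of $K\setminus\{Z_*\}$ the map $F_c$ converges in $C^1$ to
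$$F_0(Z)=\begin{cases}A,&Z<Z_*,\\ Z-\Delta,&Z>Z_*.\end{cases}$$

By (10), we can choose $\eta>0$ with $3\eta<\Delta$ and $Z_*+\Delta+2\eta<A$. The intervals
$$J_0=[Z_*-\eta,\ Z_*+\eta],\qquad J_1=[Z_*+\Delta-2\eta,\ Z_*+\Delta+2\eta]$$
are disjoint and lie in $K$. The map $F_0$ sends the endpoints of $J_0$ to $A>\max J_1$ and to $Z_0+\eta<\min J_0$. It sends the endpoints of $J_1$ to $Z_*\pm2\eta$, which lie on opposite sides of $J_0$.

Let $k=\lceil(A-Z_0)/\Delta\rceil$. The points $A,A-\Delta,\dots,A-(k-1)\Delta$ form a cycle of $F_0$. This cycle avoids $Z_*$ by (10), and $F_0^k$ is constant near $A$. Fix $c>0$ so small that $F_c$ satisfies the same strict endpoint inequalities as $F_0$, and that $F_c^k$ has a fixed point near $A$ with derivative of modulus less than one.

*Step 6: choice of $\delta$.* Let $N=\{Y=1,\ Z\in K,\ U\in B\}$, where $B$ is a short interval centered at $\Psi(Y_-)$. Since $\Psi(Y_-)>\Psi(1)$, the flow crosses $N$ transversally. The leftward jumps cross $Y=1$ at $U=\Psi(Y_+)$, outside $N$.

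For $\delta=0$, the return map has the form $(Z,U)\mapsto(\tilde F(Z,U),\Psi(Y_-))$, where $\tilde F$ is smooth and $\tilde F(\cdot,\Psi(Y_-))=F_c$. If $B$ is short enough, this map satisfies the three conditions of Definition 3. Apply Proposition 2 once to each sheet, with $Y_1=1$. The return map of (7) then converges to this map in $C^1$ as $\delta\to0$, so it satisfies the same conditions for small $\delta$. ∎

**Proof of Lemma 9.** Fix $\rho,c,\delta$ from Lemma 8. For small $\varepsilon>0$, put $\kappa=1-\frac12(1+\rho^2)\varepsilon^2$ and consider the orthogonal vectors $q=(-\varepsilon,\kappa)^\top$ and $r=(\kappa,\varepsilon)^\top$. Define the data by
$$\Lambda q=\varepsilon q,\qquad\Lambda r=\varepsilon^{-3}r,\qquad\beta=\Lambda(r-q),$$
$$d_1=\frac1{\delta\varepsilon^2},\qquad d_2=1,\qquad\omega_3=-4\varepsilon^2c .$$
For small $\varepsilon$, the entries
$$\Lambda_{12}=\frac{\kappa\varepsilon(\varepsilon^{-3}-\varepsilon)}{\|r\|^2},\qquad\beta_1=\kappa\varepsilon^{-3}+\varepsilon^2,\qquad\beta_2=\varepsilon^{-2}-\kappa\varepsilon$$
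are positive.

*Coordinates.* For $\mu<0$, let
$$u=\begin{bmatrix}(\mu I-\Lambda)^{-1}\beta\\1\end{bmatrix},\qquad z_3=\mu-\beta^\top(\mu I-\Lambda)^{-1}\beta .$$
Then $\mathcal H(z_3)u=\mu u$ and $dz_3/d\mu=\|u\|^2>0$. By interlacing, the other two eigenvalues of $\mathcal H(z_3)$ are at least $\varepsilon$. So $\mathcal H$ is nonsingular, and (4) is equivalent to
$$\mathcal H\dot z=-\mathcal S\omega,\qquad\mathcal S=I-\frac{2uu^\top}{\|u\|^2}.\tag{13}$$
Introduce coordinates $(Y,V,G)$, with $0<Y<1/\varepsilon$, by
$$\mu=\varepsilon-\frac1Y,\qquad\xi_1=4\delta\varepsilon^2V,\qquad\xi_2=4\varepsilon G .$$
Since $\Lambda$ is invertible, this defines a diffeomorphism onto an open set of points $z$. In these coordinates $\omega=4(V,\ \varepsilon G,\ -\varepsilon^2c)^\top$.

*Expansions.* All quantities below are rational in $(\varepsilon,Y,V,G)$. The error estimates hold in $C^1$ on compact subsets of $\{Y>0\}$. We have
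$$(\mu I-\Lambda)^{-1}\beta=-\frac{r}{1-\varepsilon^3\mu}+\varepsilon Yq,$$
and therefore
$$u_1=-1-\varepsilon^2\Big(Y-\frac{1+\rho^2}2\Big)+O(\varepsilon^3),\qquad u_2=\varepsilon(Y-1)+O(\varepsilon^3).$$
In particular $\|u\|^2=2+O(\varepsilon^2)$. It follows that
$$\mathcal S_{11}=\frac{1+u_2^2-u_1^2}{\|u\|^2}=\varepsilon^2P(Y)+O(\varepsilon^3),\qquad\mathcal S_{12}=\varepsilon(Y-1)+O(\varepsilon^3),$$
$$\mathcal S_{13}=1+O(\varepsilon^2),\qquad\mathcal S_{22}=1+O(\varepsilon^2),\qquad\mathcal S_{23}=O(\varepsilon).$$
The first two entries of $\mathcal H\dot z$ are $\dot\xi_1$ and $\dot\xi_2$. Dividing the first two rows of (13) by $4\varepsilon^2$ and $4\varepsilon$, respectively, gives
$$\delta\dot V=c-P(Y)V-(Y-1)G+O(\varepsilon),\qquad\dot G=-(Y-1)V-G+O(\varepsilon).$$

For the remaining equation, let
$$\ell=\begin{bmatrix}q-r\\1\end{bmatrix}=(-1,1,1)^\top+O(\varepsilon).$$
By the definition of $\beta$, the vector $\mathcal H\ell$ is a multiple of $e_3$. Taking the inner product with $u$ shows that $\mathcal H\ell=\mu(u^\top\ell)e_3$, and $u^\top\ell=2+O(\varepsilon)$. Multiply (13) by $\ell^\top$ and use $\dot z_3=\|u\|^2\dot Y/Y^2$ to get
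$$\frac{\mu\,(u^\top\ell)\,\|u\|^2}{Y^2}\,\dot Y=-\ell^\top\mathcal S\omega=-4V+O(\varepsilon).$$
The coefficient on the left is $-4/Y^3+O(\varepsilon)$. Hence $\dot Y=Y^3V+O(\varepsilon)$.

In these coordinates, (4) therefore converges to (3) in $C^1$ near the trap of Lemma 8. By Lemma 4, (4) has a chaotic trap for small $\varepsilon$. ∎

**Proof of Theorem 10.** First let $n=3$. Fix the data of Lemma 9, and a compact neighborhood $\Omega$ of its trap on which $\mathcal H$ is nonsingular. Choose $\alpha>0$ so large that all eigenvalues of $\alpha\mathcal H$ exceed $2m$ in modulus on $\Omega$. The equations
$$\gamma p_1p_2=\alpha\Lambda_{12},\qquad\gamma p_1p_3=\alpha\beta_1,\qquad\gamma p_2p_3=\alpha\beta_2$$
have positive right-hand sides, so they have a solution $p\in(0,\infty)^3$.

For small $\lambda>0$ and $i=1,2$, choose $\bar x_i\in(0,1)$ and $a_i$ by
$$\bar x_i(1-\bar x_i)=\lambda d_i,\qquad a_i=\alpha\Lambda_{ii}-\gamma p_i^2-\frac{\theta}{\lambda d_i}.$$
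Fix $\lambda$ so small that $a_1$ and $a_2$ satisfy Assumption 1. For small $\nu>0$, set
$$\bar x_3=1-\nu,\qquad a_3=-\gamma p_3^2-\frac{\theta}{\nu(1-\nu)},\qquad h=\frac{\alpha\nu^2}{\theta}.$$
Then $a_3$ also satisfies Assumption 1, and $H(\bar x)=\alpha\mathcal H(0)$. The parameter $b_i$ enters $g$ only through the term $-a_ib_i$ of $g_i$, and $a_i\ne0$. We can therefore choose $b$ so that
$$g(\bar x)=\frac{\alpha h\lambda\omega_3}{\nu}\,e_3 .$$

Write $x=\bar x+hz$ and let $\nu\to0$. The following estimates hold in $C^1$ on bounded sets of $z$. The nonconstant terms of $H$ are the diagonal terms $\theta/x_i$ and $\theta/(1-x_i)$. Each varies by $O(\nu^2)$, except for $\theta/(1-x_3)$, which satisfies
$$\frac{\theta}{\nu-hz_3}-\frac\theta\nu=\frac{\alpha z_3}{1-\alpha\nu z_3/\theta}=\alpha z_3+O(\nu).$$
Hence $H(x)=\alpha\mathcal H(z_3)+O(\nu)$. On $\Omega$ the truncation is therefore inactive, and
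$$M(x)=\alpha^{-1}|\mathcal H(z_3)|^{-1}+O(\nu).$$
Integrating $H$ along the segment from $\bar x$ to $x$ gives
$$g_i(x)=\alpha h\big(\xi_i+O(\nu)\big)\quad(i=1,2),\qquad g_3(x)=\alpha h\Big(\frac{\lambda\omega_3}{\nu}+O(1)\Big).$$
Moreover $x_i(1-x_i)=\lambda d_i+O(\nu^2)$ for $i=1,2$, and $x_3(1-x_3)=\nu(1+O(\nu))$. Thus $Dg=(\alpha h\lambda/T)(\omega+O(\nu))$, and on $\Omega$ the dynamics (1) become
$$\dot z=-\frac\lambda T\Big(|\mathcal H(z_3)|^{-1}\omega(z)+O(\nu)\Big).$$
Up to a fixed rescaling of time, this is a $C^1$-small perturbation of (4). By Lemma 4, it has a chaotic trap in $\Omega$ for small $\nu$.

Now let $n>3$. For $i>3$, take $p_i=0$ and any $a_i$ that satisfies Assumption 1. Choose $\bar x_i$ so close to zero that $H_{ii}>2m$ there, and choose $b_i$ so that $g_i$ vanishes there. Each added agent obeys an uncoupled scalar equation with a hyperbolic sink at $\bar x_i$. By Lemma 4, the product has a chaotic trap, and the trap survives when the added $p_i$ are made small and positive.

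Items 1–3 now follow from Lemma 4, and item 4 holds by construction. Because of item 4, the vector field near $\mathcal T$ depends smoothly on $(a,b,p,P_{\rm r},\gamma,T,\tau)$. One more application of Lemma 4 gives the last assertion. ∎

**Proof of Proposition 13.** Along (5) we have $\dot g=-Sg$, that is, $\dot g_i=-g_i+(Re_i)^\top g$. Let $i$ be an index with $|g_i|=\|g\|_\infty$. By (6),
$$|(Re_i)^\top g|\le C_1\sqrt n\,D_{ii}|g_i|\le C_1C_2\sqrt n .$$
So $\|g\|_\infty$ decreases whenever it exceeds $C_1C_2\sqrt n$, and the trajectory stays in a compact subset of $(0,1)^n$.

On that set $M$ is uniformly positive definite. Hence $\dot E=-g^\top Mg\le-C\|g\|\,\|\dot x\|$ for some $C>0$, and $\dot E=0$ only if $\dot x=0$. By Łojasiewicz's theorem, in the form given in [1], a curve with these two properties converges if it stays in a compact set on which $E$ is analytic; see also [6]. The limit is an equilibrium of (5), and hence a critical point of $E$. ∎
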